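\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{{\mathcal O}}
\newcommand{\cB}{{\mathcal B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{Near-Optimal Latency without Collision Detection or Control Bits\\
for Window Adversaries with Individual Injection Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic broadcasting on a synchronous multiple access channel with $n$ nodes.
Traffic comes from a window adversary with an unknown window~$w$ and unknown individual injection rates, which sum to at most~$1$ and of which at most $m\le\min(n,w)$ are positive.
Let $\lambda=\log_2(4+n/m)$.
For algorithms that use neither collision detection nor control bits, Anantharamu, Chlebus and Rokicki obtained packet latency $\cO(nw)$ and asked whether it can be reduced.
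We show that there is such an algorithm with latency and queues
$\cO(w+m\min(\lambda\log^3\lambda,\ \log n\log\log n))$, which is always $\cO(n+w)$.
The algorithm relies on non-explicit families of sets.
For $m\ge 2$, latency in this model is $\Omega(w+m\lambda)$, and we attain this bound when $m$ is known.
The upper bounds come from a reduction of broadcasting to the wake-up problem, which loses only a constant factor for $m\ge2$.
With either collision detection or control bits, we give explicit algorithms of latency $\cO(w+m\lambda)$, improving the previous bound $\cO(\min(n+w,w\log n))$.
Finally, if $n\ge3$ and messages carry neither control bits nor names of senders, then no deterministic algorithm is stable against all leaky-bucket adversaries with real individual rates that sum to~$1$.
\end{abstract}

\section{Introduction}

On a multiple access channel, nodes share one medium, and a message gets through only if no other message is sent in the same round.
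Packets arrive at the nodes over time and wait in queues.
A broadcast algorithm is judged by how long the queues become and by its packet latency, which is the longest time a packet may wait.

Adversarial queuing gives worst-case guarantees on these quantities by limiting the number of packets injected in an interval of time.
The hardest case is the injection rate of one packet per round.
At this rate the channel has no spare capacity, so a round that is lost may never be recovered.
If only the total number of injections is limited, then bounded latency at this rate is impossible already for four nodes~\cite{CKR09}.

Anantharamu, Chlebus and Rokicki~\cite{ACR17} showed that bounded latency becomes possible when each node has an injection rate of its own, even though the algorithm does not know the rates.
Their bounds depend strongly on the means of communication.
For $n$ nodes and window~$w$, they obtained latency $\cO(\min(n+w,w\log n))$ if the channel has collision detection, or if the algorithm is \emph{adaptive}, which in this area means that it may send control bits.
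With neither, their bound is $\cO(nw)$.
They proved it optimal among algorithms that never cause a collision, and left open whether any non-adaptive algorithm does better.

\paragraph{A summary of the results.}

We answer this question and improve all three bounds.
Throughout, algorithms are deterministic and the rates may sum to~$1$.
Let $m\le\min(n,w)$ be an upper bound on the number of nodes with positive rates; the choice $m=\min(n,w)$ is always valid.
Write $\lambda=\log_2(4+n/m)$.
Table~\ref{tab:results} compares the bounds.

\begin{table}[t]
\caption{Packet latency against window adversaries with individual injection rates and aggregate rate~$1$.
CD stands for collision detection, and $\lambda=\log_2(4+n/m)$.}
\label{tab:results}
\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
model & bound in~\cite{ACR17} & this paper\\
\hline\hline
non-adaptive, no CD & $\cO(nw)$ & $\cO(w+m\min(\lambda\log^3\lambda,\log n\log\log n))$\\
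the same, $m\ge2$ known & $\cO(nw)$ & $\Theta(w+m\lambda)$\\
non-adaptive, CD & $\cO(\min(n+w,w\log n))$ & $\cO(w+m\lambda)$\\
adaptive, no CD & $\cO(\min(n+w,w\log n))$ & $\cO(w+m\lambda)$\\
\hline
\end{tabular}
\end{center}
\end{table}

The main result concerns non-adaptive algorithms without collision detection (Theorems~\ref{thm:reduction} and~\ref{thm:main}).
In the wake-up problem, nodes start at arbitrary times and the goal is a single successful transmission.
We turn any wake-up algorithm that needs time $\omega(m)$ for $m$ nodes into a broadcast algorithm with latency $\cO(w+m\lambda+\omega(m))$.
Conversely, every broadcast algorithm in this model yields a wake-up algorithm for which this expression is, up to a constant factor, a lower bound on the latency when $m\ge2$.
So running the channel at full load forever costs asymptotically no more than getting one packet through and then sending one burst.

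With a suitable wake-up algorithm, we obtain the first row of Table~\ref{tab:results}.
This bound is $\cO(n+w)$ for all values of the parameters, and for $m\ge 2$ it is within a factor $\cO(\log^3\lambda)$ of the lower bound $\Omega(w+m\lambda)$.
The algorithm uses families of sets whose existence is proved by the probabilistic method.

For channels with collision detection, and for adaptive algorithms, we give explicit algorithms of latency $\cO(w+m\lambda)$ (Theorems~\ref{thm:cd} and~\ref{thm:adaptive}).
In terms of $n$ and $w$ alone, this is $\cO(w\log(4+n/w))$.
The gain over~\cite{ACR17} is a factor of order $\log n/\log\log n$ at $w=n/\log n$, and it can reach $\log n$ when few nodes receive packets.

The paper~\cite{ACR17} also asks what happens for leaky-bucket adversaries with individual rates.
We show that for $n\ge3$ and real rates that sum to~$1$, non-adaptive algorithms cannot guarantee even stability, with or without collision detection (Theorem~\ref{thm:bucket}).
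This uses the convention of~\cite{ACR17} that a packet does not reveal its sender.

\paragraph{Previous work.}

Chlebus et al.~\cite{CKR12} introduced deterministic broadcasting with queues on adversarial channels.
In~\cite{CKR09} they studied the global injection rate~$1$ and showed that an adaptive algorithm can be stable at this rate.
Anantharamu et al.~\cite{ACKR19} estimated latency for global rates below~$1$.
Aldawsari et al.~\cite{ACK19} analyzed token algorithms against leaky-bucket adversaries with individual rates.
Their bounds grow as $n/(1-\rho)$ for the aggregate rate $\rho<1$, so they do not cover rate~$1$.
To our knowledge, the bounds of~\cite{ACR17} have remained the best for individual rates that sum to~$1$.

We take several ideas from~\cite{ACR17}: a cyclic schedule whose positions are privately owned, estimates of shares that never exceed the true values, collisions as requests for service, announcing an increase of a share in unary, and simulating collision detection with control messages.
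Serving only the packets that were present when a phase began is the old-go-first rule of~\cite{ACKR19}.

\paragraph{Related work.}

Adversarial queuing originates in the work of Borodin et al.~\cite{BKRSW01} and Andrews et al.~\cite{AAFLLK01} on routing.
For a survey of adversarial contention resolution, see~\cite{BCGY24}.

In static conflict resolution, $k$ out of $n$ nodes start together with one packet each.
The tree algorithm of Capetanakis~\cite{Cap79}, Hayes~\cite{Hay78}, and Tsybakov and Mikhailov~\cite{TM78} takes $\cO(k+k\log(n/k))$ rounds with collision detection.
Koml\'os and Greenberg~\cite{KG85} proved that a schedule fixed in advance achieves the same time.
Lower bounds were given by Greenberg and Winograd~\cite{GW85} and by Clementi et al.~\cite{CMS03}.

The wake-up problem is due to G\k{a}sieniec et al.~\cite{GPP01}.
De Marco and Kowalski~\cite{DK17} solved it in time $\cO(k\log n\log\log n)$ with a global clock and unknown~$k$.
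Our wake-up algorithm is an interleaving of the block synchronizers of Czumaj and Davies~\cite{CD18}.

\paragraph{Document structure.}

Section~\ref{sec:prelim} gives the model and the combinatorial tools.
Section~\ref{sec:lower} contains the negative results.
Section~\ref{sec:generic} develops a generic algorithm with one procedure left unspecified.
Section~\ref{sec:two} supplies this procedure when collision detection or control bits are available, and Section~\ref{sec:main} does so when they are not.
Section~\ref{sec:conclusion} lists open problems.

\section{Technical Preliminaries}
\label{sec:prelim}

We use the model of~\cite{ACR17}.

\paragraph{Multiple access channels.}

There are $n\ge2$ nodes with names in $[n]=\{1,\dots,n\}$, and they operate in synchronous rounds $1,2,\dots$.
If exactly one node transmits in a round, then its message is \emph{heard} by all the nodes, including the sender.
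Otherwise the round is \emph{void}: it is \emph{silent} if nobody transmits, and it is a \emph{collision} if several nodes do.
Nodes can tell these two cases apart only on a channel \emph{with collision detection}.

\paragraph{Adversaries.}

A \emph{window adversary} has an integer window $w\ge1$ and integer \emph{shares} $s_1,\dots,s_n\ge0$ with $\sum_i s_i\le w$.
It injects at most $s_i$ packets into node~$i$ in any $w$ consecutive rounds.
Its \emph{aggregate rate} is $\sum_i s_i/w$.
Node $i$ is \emph{active} if $s_i>0$.

For $1\le m\le\min(n,w)$, a \emph{$(w,m)$-adversary} is one with window $w$ and at most $m$ active nodes.
Increasing a positive share only makes an adversary stronger, so the worst case over $(w,m)$-adversaries occurs at aggregate rate~$1$.

\paragraph{Broadcast algorithms.}

Algorithms are deterministic.
A node's action depends on $n$, its name, the past feedback from the channel, and the past injections into this node.
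Nothing about the adversary is known, unless we say otherwise.
Packets are abstract markers, so hearing a packet gives no information about its contents or its sender.
An \emph{adaptive} algorithm may send control bits, with or without a packet.
In a \emph{non-adaptive} algorithm, a message is one packet and nothing else; in particular, a node with an empty queue cannot transmit.

\paragraph{Performance of algorithms.}

A packet injected in round $t$ can be transmitted from round $t+1$ on.
If it is heard in round~$t'$, then it leaves its queue and its \emph{delay} is $t'-t$.
\emph{Latency} is the supremum of delays, where a packet that is never heard has infinite delay.
We write $\Lambda_\cB(w,m)$ for the latency of an algorithm $\cB$ over all executions against $(w,m)$-adversaries.
An execution is \emph{stable} if its queues are bounded.

At most $t+w$ packets are injected in any $t$ consecutive rounds.
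So latency $\Lambda$ implies that at most $\Lambda+w$ packets are queued at any time, and each of our asymptotic upper bounds on latency also bounds the total size of the queues.

\paragraph{Notation.}

The binary logarithm is denoted by $\lg$.
In asymptotic bounds, $\log x$ means $\max(1,\lg x)$.
For $x>0$, let
\[
\lambda(x)=\lg(4+n/x),\qquad \phi(N,x)=x\lg(4+N/x),\qquad f(x)=\phi(n,x)=x\lambda(x),
\]
and let $\phi(N,0)=0$.
The function $\lambda$ is decreasing and at least~$2$, while $\phi$ is increasing in both arguments.
We have $\lambda(x/2)\le\lambda(x)+1$ and $\phi(N,x/2)\le\frac34\phi(N,x)$.
Since $\lambda(j)\le\lambda(m)+\lg(m/j)$ for $j\le m$, we also have
\begin{equation}
\label{eq:sum}
\sum_{j=1}^m\lambda(j)\le f(m)+\lg\frac{m^m}{m!}\le f(m)+m\lg e\le 2f(m).
\end{equation}

\paragraph{Clearing sequences.}

Let $Q_1,Q_2,\dots$ and $Y$ be subsets of a set~$U$.
Go through $Q_1,Q_2,\dots$ in order, and whenever $Q_r$ contains exactly one remaining element of~$Y$, remove this element.
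If no element remains after $r$ steps, then the sequence \emph{clears $Y$ in $r$ steps}.
It then clears each subset of $Y$ in $r$ steps as well, because a step preserves inclusion between the remaining sets.

\begin{fact}[Koml\'os and Greenberg~\cite{KG85}]
\label{fact:kg}
For $1\le k\le|U|$, there is a sequence of $\cO(\phi(|U|,k))$ subsets of $U$ that clears every $k$-element subset of~$U$.
\end{fact}

The usual doubling argument removes the dependence on~$k$.

\begin{lemma}
\label{lem:clear}
There is an absolute integer constant $c$ such that every finite nonempty set $U$ has an infinite sequence of subsets that clears each $Y\subseteq U$ in at most $c\,\phi(|U|,|Y|)$ steps.
\end{lemma}

\begin{proof}
Concatenate the sequences of Fact~\ref{fact:kg} for $k=\min(2^j,|U|)$, where $j=0,1,\dots$.
A nonempty $Y$ is cleared by the end of the first part with $2^j\ge|Y|$.
The inequality $\phi(N,x/2)\le\frac34\phi(N,x)$ bounds the total length up to this point by $\cO(\phi(|U|,2|Y|))=\cO(\phi(|U|,|Y|))$.
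\end{proof}

\paragraph{Wake-up algorithms.}

A \emph{wake-up algorithm} $W$ specifies, for every node $v$ and all integers $1\le a\le t$, whether $v$ transmits in step $t$ if it has started in step~$a$.
A node does not transmit before it starts.
The \emph{time} $\omega_W(k)$ is the least integer $T$, possibly infinite, with the following property.
Whenever at least one and at most $k$ nodes start, in arbitrary steps of which the earliest is~$a$, exactly one node transmits in some step $t<a+T$.

\begin{fact}[Czumaj and Davies~\cite{CD18}]
\label{fact:cd}
For all integers $2\le D\le n$, there is a wake-up algorithm $W$ such that
$\omega_W(k)=\cO((k+n/D)\log D\log\log D)$ for all $1\le k\le n$.
\end{fact}

This is the case $\Delta=n$ of their theorem on block synchronizers (Theorem~8 in the arXiv version).
There, steps form blocks of length $\cO(\frac nD\log D\log\log D)$, each node waits for the beginning of a block, and a step with one transmitter occurs within $\lceil kD/n\rceil$ blocks.

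\begin{lemma}
\label{lem:wake}
\begin{enumerate}
\item[\rm(a)] For each $m\in[n]$, there is a wake-up algorithm $W$ with $\omega_W(m)=\cO(f(m))$.
\item[\rm(b)] There is a wake-up algorithm $W$ such that, for all $k\in[n]$,
\[
\omega_W(k)=\cO\bigl(k\min(\lambda(k)\log^3\lambda(k),\ \log n\log\log n)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Repeat forever the sequence of Fact~\ref{fact:kg} for $U=[n]$ and $k=m$.
A node joins at the first repetition that begins at or after its start, and it transmits when it belongs to the current set.
The first repetition that has participants contains a step with exactly one transmitter.

(b) Let $I=\lceil\lg\lambda(1)\rceil$.
For $1\le i\le I$, let $W_i$ be given by Fact~\ref{fact:cd} with $D_i=\min(n,2^{2^i})$.
Let $P_I=2$, and for $i<I$ let $P_i$ be the least power of two that is at least $4i^2$.
Then $\sum_i1/P_i<1$.
By Kraft's inequality, there is a prefix-free code with lengths $\lg P_i$.
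Reading its words as the lowest bits of step numbers gives disjoint residue classes, one modulo each~$P_i$.

Run $W_i$ in the steps of the $i$th class, with starts rounded up to this class.
The resulting algorithm $W$ satisfies $\omega_W(k)\le P_i\,\omega_{W_i}(k)$ for every~$i$.
For $i=\lceil\lg\lambda(k)\rceil$, we have $n/D_i\le k$, $\lg D_i\le2\lambda(k)$ and $P_i=\cO(\log^2\lambda(k))$, which gives the first bound.
For $i=I$, we have $D_i=n$ and $P_i=2$, which gives the second.
\end{proof}

\section{Impossibilities and Lower Bounds}
\label{sec:lower}

We first show why our algorithms need a window adversary, and then bound their latency from below.

\paragraph{An impossibility result for leaky-bucket adversaries.}

A \emph{leaky-bucket adversary} with real individual rates $\rho_1,\dots,\rho_n\ge0$ and burstiness~$\beta$ injects at most $\rho_it+\beta$ packets into node $i$ in any $t$ consecutive rounds, for every~$t$.

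\begin{theorem}
\label{thm:bucket}
Let $n\ge3$.
Every non-adaptive algorithm, even on a channel with collision detection, has an unstable execution against a leaky-bucket adversary with burstiness~$1$ and real individual rates that sum to~$1$.
\end{theorem}

\begin{proof}
Consider the open triangle of pairs $(\rho_1,\rho_2)$ with $\rho_1,\rho_2>0$ and $\rho_3=1-\rho_1-\rho_2>0$.
With each pair, associate the execution in which node $i\le3$ has received exactly $\lfloor\rho_it\rfloor$ packets by round~$t$, for every~$t$, and the other nodes receive none.
These injections have burstiness~$1$.
Suppose that all these executions are stable.

More than $t-3$ packets are injected by round~$t$, so each execution has finitely many void rounds.
There are only countably many feedback sequences with this property.
The pairs that produce a given feedback sequence form a Borel set, because the first $t$ rounds are determined by the numbers $\lfloor\rho_is\rfloor$ for $s\le t$.
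Hence some sequence $F$ is produced by a set $S$ of pairs that has positive measure.

Translation is continuous in~$L^1$, so any four sufficiently small translates of $S$ have a common point.
Thus there are $(p_1,p_2)$ and $\varepsilon>0$ such that
\[
(p_1+a\varepsilon,\ p_2+b\varepsilon)\in S\qquad\text{for }(a,b)\in\{(1,0),(0,1),(2,0),(1,1)\}.
\]
Given the feedback~$F$, the actions of a node depend only on its own rate.
Fix a round that is not void in~$F$.
Let $x_a\in\{0,1\}$ indicate whether node~$1$ transmits in this round at rate $p_1+a\varepsilon$, and let $y_b$ do the same for node~$2$ at rate $p_2+b\varepsilon$.

Exactly one node transmits in this round in each of the four executions.
Node~$3$ has the same rate in the first two executions, and the same rate in the last two.
Therefore
\[
x_1+y_0=x_0+y_1\qquad\text{and}\qquad x_2+y_0=x_1+y_1 .
\]
Subtracting gives $x_0+x_2=2x_1$, which forces $x_0=x_1$.

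So node~$1$ is heard in exactly the same rounds at the rates $p_1$ and $p_1+\varepsilon$.
At the latter rate, its queue after round $t$ holds at least $\lfloor(p_1+\varepsilon)t\rfloor-\lfloor p_1t\rfloor$ packets, which contradicts stability.
\end{proof}

\paragraph{Lower bounds.}

From now on, all adversaries are window ones.
A family of subsets of $[n]$ is \emph{$(n,k)$-selective} if every nonempty set of at most $k$ nodes meets some member of the family in exactly one element.

\begin{fact}[Clementi, Monti and Silvestri~\cite{CMS03}]
\label{fact:cms}
For $2\le k\le n/64$, every $(n,k)$-selective family has $\Omega(k\log(n/k))$ members.
\end{fact}

\begin{theorem}
\label{thm:lower}
Let $\cB$ be a non-adaptive algorithm for a channel without collision detection.
There is a wake-up algorithm~$W$, depending only on~$\cB$, such that for all $w$ and all $2\le m\le\min(n,w)$,
\[
\Lambda_\cB(w,m)=\Omega\bigl(w+f(m)+\omega_W(m)\bigr).
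\]
The implied constant is absolute.
\end{theorem}

\begin{proof}
An adversary can inject $w$ packets in one round, so $\Lambda_\cB(w,m)\ge w$.

Define $W$ as follows.
A node that starts in step $a$ transmits in step $t\ge a$ if and only if, under~$\cB$, it transmits in round $t+1$ when its only packet was injected in round $a$ and the rounds $1,\dots,t$ were void.

Take at most $m$ nodes with starts~$a_v$, the earliest being~$a$.
Give each of them share~$1$, and inject one packet into node $v$ in round~$a_v$.
The other nodes have no packets and cannot transmit.
Up to and including the first round that is not void, the transmitters in round $t+1$ of $\cB$ are those in step $t$ of~$W$.
Some packet is heard by round $a+\Lambda_\cB(w,m)$, so $\omega_W(m)\le\Lambda_\cB(w,m)$.

Letting all the participants start in step~$1$ shows that the first $\omega_W(m)$ steps of $W$ define an $(n,m)$-selective family.
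For $m\le n/64$, Fact~\ref{fact:cms} gives $\omega_W(m)=\Omega(f(m))$.
For $m>n/64$, we have $f(m)=\cO(m)=\cO(w)$.
\end{proof}

The theorem holds for every~$\cB$, so it also covers algorithms designed for particular values of $w$ and~$m$.

\section{A Generic Algorithm}
\label{sec:generic}

All our algorithms are instances of one algorithm, called \textsc{Probe-Search-Serve}.
It runs in \emph{phases}, and a phase consists of a probe stage, a search stage and a service stage.
The instances differ only in the procedure used in the search stage and in an integer constant $\ell\ge4$, which is fixed below.

\paragraph{Intuitions behind the stages.}

The nodes maintain a list of $\gamma\le w$ slots.
A slot entitles its owner to send $\ell$ packets per phase, and a phase disposes of the packets injected during $\ell\gamma$ rounds.
Latency does not grow as long as a phase takes at most $\ell\gamma$ rounds.

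A node without a slot asks for one by disturbing the slot determined by its name modulo~$\gamma$.
The position of the disturbance narrows the search down to about $n/\gamma$ names.
Finding the $j$th active node then costs $\cO(\lambda(j))$ rounds, and these costs add up to $\cO(f(m))$.

A slot may also look disturbed because its owner has run out of packets.
Such false alarms can recur forever.
Each of them, however, adds only a constant number of rounds to the search, and the slot leaves most of its $\ell$ rounds unused.
So false alarms cost nothing when $\ell$ is a large enough constant.

\paragraph{Details of the stages.}

Slots are numbered in the order of creation, and initially there are none.
Every slot has a permanent \emph{owner}.
Each node knows how many slots there are and which of them it owns.
The current number of slots owned by node $i$ is denoted by~$c_i$.

Consider a phase that begins with $\gamma$ slots.
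The packets queued when it begins are \emph{old}.
At this moment, node $i$ computes its \emph{demand}~$d_i$: the largest number of packets injected into $i$ so far in an interval of at most $\max(\gamma,1)$ rounds.
The values $\gamma$ and $d_i$ stay fixed during the phase.
A node is a \emph{newcomer} for as long as it has an old packet and owns no slot.
Note that a newcomer has $d_i\ge1$.
For $1\le j\le\gamma$, the \emph{region} of slot~$j$ is $R_j=\{i\in[n]: i\equiv j\pmod\gamma\}$.

Queues are first-in first-out.
A node instructed to transmit sends its first old packet, and it pauses if it has none.
The only exceptions are the control messages in Section~\ref{sec:adaptive} and the wake-up transmissions in Section~\ref{sec:main}.

An \emph{upgrade} by node $i$ is a segment of rounds reserved for~$i$.
The node transmits for as long as $c_i<d_i$, and each packet heard creates a new slot owned by~$i$.
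The first void round ends the upgrade.
So an upgrade that creates $x$ slots takes $x+1$ rounds, and afterwards either $c_i\ge d_i$ or node $i$ has no old packet.

The \emph{probe stage} handles the slots $j=1,\dots,\gamma$ in turn.
Let $i$ be the owner of slot~$j$.
\begin{enumerate}
\item In the first round, node $i$ and all the newcomers in $R_j$ transmit.
\item In the second round, node $i$ transmits if $c_i\ge d_i$, and the other nodes pause.
\item If packets are heard in both rounds, then slot $j$ is \emph{clean}.
Otherwise it is \emph{suspect}, and node $i$ performs an upgrade.
\end{enumerate}
Let $U$ be the union of the regions of the suspect slots; if $\gamma=0$, then let $U=[n]$.
All the nodes know~$U$.

The \emph{search stage} is skipped if $U$ is empty.
Otherwise the nodes run a \emph{search procedure} on~$U$.
This procedure \emph{admits} newcomers one at a time: a packet of the newcomer is heard, this creates a slot owned by the sender, and the sender then performs an upgrade.
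A search procedure creates no other slots.
It must admit all the newcomers in $U$ in finite time, it must not end earlier, and its end must be recognized by all the nodes.

The \emph{service stage} goes through all the slots, including those created in this phase.
A clean slot has the quota $\ell-2$, and every other slot has the quota~$\ell$.
The owner transmits in consecutive rounds until the quota is used up or a void round occurs.

\paragraph{The performance of algorithm \textsc{Probe-Search-Serve}.}

The first lemma is the counterpart of Lemma~1 in~\cite{ACR17}.

\begin{lemma}
\label{lem:safe}
At all times, $c_i\le s_i$ for each node~$i$.
In particular, there are at most $w$ slots, and all the owners are active.
\end{lemma}

\begin{proof}
Suppose that the claim holds when a phase begins.
Then $\max(\gamma,1)\le w$, and so $d_i\le s_i$ for each~$i$.
During the phase, node $i$ gains a slot only when $c_i<d_i$.
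\end{proof}

\begin{lemma}
\label{lem:probe}
The following hold at the end of a probe stage.
\begin{enumerate}
\item[\rm(a)] Every newcomer belongs to~$U$.
\item[\rm(b)] Every owner $i$ that has an old packet satisfies $c_i\ge d_i$.
\item[\rm(c)] If the owner of a suspect slot $j$ has an old packet, then the upgrade performed at slot $j$ created a slot or $R_j$ contains a newcomer.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims are trivial for $\gamma=0$.
Otherwise, note that a node with an old packet at the end of the stage had one throughout, and that the set of owners does not change during the stage.

(a) A newcomer in $R_j$ transmitted in the first round of slot~$j$.
If a packet was heard in the second round, then the owner had an old packet in the first round too, so the first round was a collision.
Thus slot $j$ is suspect.

(b) Consider the first slot of~$i$.
If $c_i<d_i$ held in its second round, then the slot is suspect, and the ensuing upgrade raised $c_i$ to~$d_i$.

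(c) Suppose that the upgrade created no slot.
Then the owner $i$ had $c_i\ge d_i$, so it was heard in the second round.
Hence the first round was void although $i$ transmitted, and so a newcomer in $R_j$ transmitted as well.
This newcomer transmits in no other round of the stage, so it still has its packet.
\end{proof}

We introduce some notation for one phase.
Let $k$ be the number of newcomers at the end of the probe stage.
All of them get admitted, by Lemma~\ref{lem:probe}(a).
The phase \emph{settles} when the last admission, including its upgrade, is complete; if $k=0$, then it settles at the end of the probe stage.
The phase is \emph{drained} if no old packet remains when it settles.

One of the slots $1,\dots,\gamma$ is \emph{idle} if its owner has no old packet when the phase settles.
Let $z$ be the number of idle slots, $\Delta$ the number of slots created in the phase, and $\mu$ the number of owners when the phase begins.
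Put
\[
\Psi=\sum_{j=\mu+1}^{\mu+k}\lambda(j)\qquad\text{and}\qquad X=z+\Delta+\Psi+1 .
\]
Clearly $k\le\Delta$.
Against a $(w,m)$-adversary, Lemma~\ref{lem:safe} and~\eqref{eq:sum} give
\begin{equation}
\label{eq:totals}
\sum_{\text{phases}}\Delta\le w,\qquad \sum_{\text{phases}}\Psi\le2f(m),\qquad X\le w+2f(m)+1 .
\end{equation}

\begin{lemma}
\label{lem:cost}
At most $\Delta$ suspect slots are not idle, and $\phi(|U|,k)\le2X$.
\end{lemma}

\begin{proof}
Let slot $j$ be suspect and not idle.
By Lemma~\ref{lem:probe}(c), we can assign to it a slot created in the upgrade at $j$ or in the admission of a node from~$R_j$.
Regions are disjoint, so this assignment is one-to-one.
This proves the first claim, and it shows that there are at most $z+\Delta$ suspect slots.

For the second claim, assume $k\ge1$ and let $\mu'=\mu+k$.
Note that $k\lambda(\mu')\le\Psi$.
If $k\ge\mu'/2$, then
\[
\phi(|U|,k)\le k\lambda(k)\le k(\lambda(\mu')+1)\le\Psi+\Delta .
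\]
Otherwise $\gamma\ge\mu>\mu'/2$, so a region has at most $1+2n/\mu'$ nodes.
With $y=(z+\Delta)/k\ge1$, we obtain
\[
4+|U|/k\le 4+y(1+2n/\mu')\le 2y(4+n/\mu').
\]
Since $\lg y\le y$, it follows that
$\phi(|U|,k)\le k+ky+k\lambda(\mu')\le z+2\Delta+\Psi$.
\end{proof}

Let $K\ge1$ be an absolute integer constant, and let $\tau\ge0$ be a function of $n$, $w$ and~$m$.
A search procedure is \emph{$(K,\tau)$-efficient} if the following hold whenever it is run against a $(w,m)$-adversary, whatever the value of~$\ell$.
\begin{enumerate}
\item[(S1)] The phase settles within the first $KX$ rounds of the search stage.
\item[(S2)] If the phase is not drained, then the search stage takes at most $KX$ rounds.
\item[(S3)] If the phase is drained, it has settled by the end of round~$t$, and some queue is nonempty at the end of round~$t$, then the search stage ends by round $t+\tau$.
\end{enumerate}
For the rest of this section, we fix such a procedure and set $\ell=2K+4$.
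The nodes do not need to know~$\tau$.

\begin{lemma}
\label{lem:length}
A phase that is not drained takes at most $\ell\gamma+2\ell\Delta+K\Psi$ rounds.
\end{lemma}

\begin{proof}
We charge the rounds of the probe and service stages to slots.
A round in which a slot is created is charged to that slot, and any other round to the slot being handled.
\begin{itemize}
\item An idle slot is charged at most $4$ rounds: two probing rounds, the void round of an upgrade, and one void round of service.
\item A clean slot that is not idle is charged at most $2+(\ell-2)=\ell$ rounds.
\item A suspect slot that is not idle is charged at most $\ell+3$ rounds.
By Lemma~\ref{lem:cost}, there are at most $\Delta$ such slots.
\item A slot created in this phase is charged at most $\ell+1$ rounds.
\end{itemize}
So these two stages take at most $\ell(\gamma-z)+4z+(\ell+4)\Delta$ rounds.

If the search stage is not skipped, then $z+\Delta\ge1$.
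For $\gamma\ge1$, this is because some slot is suspect.
For $\gamma=0$, the phase has an old packet, and the node that holds it gets admitted.
By~(S2), the search stage therefore takes at most $K(2z+2\Delta+\Psi)$ rounds.
Adding the two bounds and using $\ell=2K+4$ gives the claim.
\end{proof}

Define the \emph{age} $A(t)$ to be $0$ if all the queues are empty at the end of round~$t$.
Otherwise let $A(t)=t+1-b$, where $b$ is the earliest round of injection among the packets queued at that time.
We have $A(0)=0$ and $A(t+1)\le A(t)+1$.
An upper bound on the age is an upper bound on latency.

\begin{lemma}
\label{lem:progress}
If a phase that is not drained consists of the rounds $t+1,\dots,t+L$, then
\[
A(t+L)\le L+\max(A(t)-\ell\gamma,\,0).
\]
\end{lemma}

\begin{proof}
A packet injected during the phase contributes at most $L$ to the age.
Consider an old packet that is still queued at a node $i$ when the phase ends.
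Let $b'$ be its round of injection, and let $b=t+1-A(t)$ be the earliest round of injection of an old packet.
It suffices to show that $b'\ge b+\ell\gamma$, and we may assume $\gamma\ge1$.

Node $i$ has an old packet throughout the phase.
If it was an owner at the beginning, then $c_i\ge d_i$ after the probe stage, by Lemma~\ref{lem:probe}(b).
Otherwise it was admitted, and $c_i\ge d_i$ after its upgrade.

Each slot of $i$ accounts for $\ell$ packets of $i$ heard in the phase.
Indeed, node $i$ uses its whole quota, and for a clean slot both packets heard in the probing rounds are its own, because it transmitted in both.
So at least $\ell d_i$ old packets preceded the considered one in the queue.

It follows that more than $\ell d_i$ packets were injected into $i$ in the rounds $b,\dots,b'$.
By the definition of~$d_i$, these rounds cannot be split into $\ell$ intervals of at most $\gamma$ rounds each.
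Hence $b'-b+1>\ell\gamma$.
\end{proof}

\begin{theorem}
\label{thm:generic}
With a $(K,\tau)$-efficient search procedure and $\ell=2K+4$, algorithm \textsc{Probe-Search-Serve} has latency $\cO(w+f(m)+\tau)$ against every $(w,m)$-adversary.
\end{theorem}

\begin{proof}
Consider a drained phase first.
Its probe stage takes at most $3\gamma+\Delta\le3w$ rounds.
By (S1) and~\eqref{eq:totals}, the phase settles within its first
$T=3w+K(w+2f(m)+1)$ rounds.

Take a packet that is queued at some moment of this phase, at or after settling.
It was injected in some round $b$ of the phase.
Apply (S3) at the later of round $b$ and the time of settling.
The search stage, if there is one, ends by round $b+T+\tau$.
The service stage then takes one void round per slot.
So from settling until the end of the phase, the age is at most
\[
H=T+\tau+w+1 .
\]
This also covers a drained phase that never ends, in which the queues must stay empty after settling.

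Now consider a phase that is not drained and consists of the rounds $t+1,\dots,t+L$.
Lemmas~\ref{lem:length} and~\ref{lem:progress}, together with $\gamma\le w$, give
\[
A(t+L)\le\max(A(t),\ell w)+2\ell\Delta+K\Psi .
\]
By~\eqref{eq:totals}, the terms $2\ell\Delta+K\Psi$ add up to at most $E=2\ell w+2Kf(m)$ over the whole execution.
By induction on phases, the age at the beginning of a phase is at most $\max(H,\ell w)$ plus the sum of these terms over the earlier phases.
So it is at most $\max(H,\ell w)+E$.

During a phase that is not drained, the age grows by at most $\ell w+E$.
During a drained phase, it grows by at most $T$ before settling, and it is at most $H$ afterwards.
Thus the age is always $\cO(w+f(m)+\tau)$.
\end{proof}

\section{Two Explicit Algorithms of Small Latency}
\label{sec:two}

With collision detection or with control bits, the nodes can verify that a set contains no newcomer.
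The tree algorithm~\cite{Cap79,Hay78,TM78} can then serve as the search procedure.

\subsection{A non-adaptive algorithm with collision detection}

Algorithm \textsc{Tree-Admission} is \textsc{Probe-Search-Serve} with the following search procedure.
Take a balanced binary tree whose leaves are the elements of~$U$, and visit its root.
A visit to a vertex begins with a round in which all the newcomers in its subtree transmit.
If this round is silent, then the visit is over.
If a packet is heard, then its sender is admitted and the visit is over.
If there is a collision, then the two children are visited in turn.
The stage ends together with the visit to the root.

\begin{theorem}
\label{thm:cd}
On a channel with collision detection, the non-adaptive algorithm \textsc{Tree-Admission} has latency $\cO(w+m\log(4+n/m))$ against every $(w,m)$-adversary.
\end{theorem}

\begin{proof}
The procedure admits all the newcomers in~$U$.
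Let $N=|U|$.
Collisions occur only if $k\ge2$, and only at depths $d$ with $2^d<N$.
There are at most $\min(2^d,k)$ of them at depth~$d$.
So, for $k\geq2$, their number is at most $2k+k(\lg(N/k)+1)\le\frac52\phi(N,k)$.

Hence there are at most $1+5\phi(N,k)$ visits.
An admission that creates $x$ slots has an upgrade of $x$ rounds, so the upgrades in this stage take at most $\Delta$ rounds.
By Lemma~\ref{lem:cost}, the stage takes at most $1+10X+\Delta\le11X$ rounds.
By~\eqref{eq:totals}, the procedure is $(11,\tau)$-efficient with $\tau=11(w+2f(m)+1)$.
Now apply Theorem~\ref{thm:generic}.
\end{proof}

\subsection{An adaptive algorithm without collision detection}
\label{sec:adaptive}

Algorithm \textsc{Tree-Admission} uses collision detection only in the first round of a visit.
Algorithm \textsc{Echo-Admission} simulates it there, in the way used in~\cite{ACR17}.
If this round is void, then in the next round node~$1$ and all the nodes that have just transmitted send a control message.
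After silence, node~$1$ is alone and is heard.
After a collision, there is a collision again.

\begin{theorem}
\label{thm:adaptive}
On a channel without collision detection, the adaptive algorithm \textsc{Echo-Admission} has latency $\cO(w+m\log(4+n/m))$ against every $(w,m)$-adversary.
\end{theorem}

\begin{proof}
The simulation at most doubles the length of a search stage.
So the procedure is $(22,\tau)$-efficient with $\tau=22(w+2f(m)+1)$, and Theorem~\ref{thm:generic} applies.
\end{proof}

\section{A Non-adaptive Algorithm without Collision Detection}
\label{sec:main}

We now give a search procedure that sends only packets and does not distinguish silence from collision.
It takes a wake-up algorithm $W$ as a parameter.
The resulting instance of \textsc{Probe-Search-Serve} is called \textsc{Witness-Admission}$(W)$.

\paragraph{Intuitions behind the search procedure.}

A clearing sequence finds the newcomers quickly enough.
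The difficulty is to know when to stop, since a long run of void rounds may mean either that no newcomer remains or that many do.

We let the newcomers jam certain test rounds, in which other nodes, called witnesses, try to send packets.
A packet heard in a test round proves that the search is complete.
The owners of slots are tried as witnesses first.
An owner that cannot serve as a witness has no old packet, so its unused quota pays for the attempt.

If no owner can serve, then all the old packets have been delivered.
Only in this case does the end of the stage depend on the wake-up algorithm.
The earlier backlog is gone by then, so the delays caused by different runs of the wake-up algorithm do not add up.

\paragraph{Details of the search procedure.}

The nodes use the sequence $Q_1,Q_2,\dots$ that Lemma~\ref{lem:clear} provides for~$U$, and a counter $u$ initialized to~$1$.
They perform iterations $r=1,2,\dots$, each of which consists of the following rounds.
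\begin{enumerate}
\item \emph{Selection round.} The newcomers in $Q_r$ transmit.
\item \emph{Census round.} All the newcomers transmit.
\item \emph{Test round.} All the newcomers and all the witnesses transmit.
\end{enumerate}
If a packet is heard in a selection or census round, then its sender is admitted, $u$ is reset to~$1$, and the rest of the iteration is skipped.
If a packet is heard in a test round, then the stage ends.
After a void test round, $u$ is increased by~$1$.

It remains to define the \emph{witnesses}.
Let $\Gamma$ be the current number of slots.
If $u\le\Gamma$, then the only witness is the owner of slot~$u$; as usual, it pauses if it has no old packet.

If $u>\Gamma$, then the test round is step $u-\Gamma$ of a run of~$W$.
A node starts in this run at the first step at which its queue is nonempty.
The witnesses are the nodes that $W$ tells to transmit, and each of them sends the first packet of its queue, whether old or not.
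A reset of $u$ discards the run.
Any packet heard either resets $u$ or ends the stage, so a node that has started keeps a packet for the whole run.

\paragraph{The performance of algorithm \textsc{Witness-Admission}.}

Recall the constant $c$ from Lemma~\ref{lem:clear}.

\begin{lemma}
\label{lem:settle}
The procedure admits all the newcomers within $(6c+1)X$ rounds, and it does not end before it has done so.
\end{lemma}

\begin{proof}
A test round takes place only after a void census round.
At that time, the number of newcomers is either zero or at least two.
In the latter case, the test round is a collision.
So the stage does not end while a newcomer exists, and a node stops being a newcomer only by being admitted.

A census round admits a newcomer only if it is the last one.
Until then, the selection rounds remove newcomers exactly as in the definition of clearing.
All the newcomers lie in~$U$, by Lemma~\ref{lem:probe}(a), so they are admitted within $c\,\phi(|U|,k)$ iterations.
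An iteration has at most three rounds apart from an upgrade, and the upgrades take at most $\Delta$ rounds in total.
By Lemma~\ref{lem:cost}, this makes at most $6cX+\Delta\le(6c+1)X$ rounds.
\end{proof}

\begin{lemma}
\label{lem:efficient}
The procedure is $(K,\tau)$-efficient for $K=6c+4$ and $\tau=3(w+\omega_W(m))$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:settle} gives~(S1).
When the phase settles, a new iteration is about to begin, with $u=1$ and $\Gamma=\gamma+\Delta$.
From then on, the selection and census rounds are silent, and only witnesses transmit in the test rounds.

Suppose that the phase is not drained.
Then some node has an old packet at the time of settling, and it owns a slot because it is not a newcomer.
Let $j$ be the first slot whose owner has an old packet at that time.
Every earlier slot is idle or was created in this phase, so $j\le z+\Delta+1\le X$.
The next $j-1$ test rounds are silent, and in the following one the owner of slot $j$ is heard.
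The stage thus ends at most $3X$ rounds after settling, which gives~(S2).

Suppose that the phase is drained.
Then the first $\Gamma\le w$ test rounds after settling are silent.
The later ones form a fresh run of~$W$, with one step every three rounds and with no other transmissions.
Only active nodes can start in this run, and there are at most $m$ of them.

Let a queue be nonempty at the end of a round~$t$, at or after settling.
Unless the stage has ended, the first step of the run after round $t$ occurs by round $t+3(w+1)$, and some node has started by that step.
A packet is heard at most $\omega_W(m)-1$ steps later.
So the stage ends by round $t+3(w+\omega_W(m))$, which gives~(S3).
\end{proof}

\begin{theorem}
\label{thm:reduction}
For every wake-up algorithm~$W$, algorithm \textsc{Witness-Admission}$(W)$ is non-adaptive, needs no collision detection, and has latency
\[
\cO\bigl(w+m\log(4+n/m)+\omega_W(m)\bigr)
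\]
against every $(w,m)$-adversary.
The implied constant is absolute.
\end{theorem}

\begin{proof}
Every message is a single packet, and the only feedback used is whether a packet was heard.
The bound follows from Lemma~\ref{lem:efficient} and Theorem~\ref{thm:generic}.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Consider non-adaptive algorithms on a channel with $n$ nodes and without collision detection, and write $\lambda=\lg(4+n/m)$.
\begin{enumerate}
\item[\rm(a)] There is an algorithm, depending only on~$n$, whose latency and total queue size against every $(w,m)$-adversary are
\[
\cO\bigl(w+m\min(\lambda\log^3\lambda,\ \log n\log\log n)\bigr).
\]
In particular, they are $\cO(n+w)$ against every window adversary with window~$w$ and aggregate rate at most~$1$.
\item[\rm(b)] If $m\ge2$ is known to the nodes, then the optimal latency against $(w,m)$-adversaries is $\Theta(w+m\lambda)$, whether or not $w$ is known.
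\item[\rm(c)] For every algorithm~$\cB$, there is a wake-up algorithm $W$ such that \textsc{Witness-Admission}$(W)$ has latency $\cO(\Lambda_\cB(w,m))$ against $(w,m)$-adversaries, simultaneously for all $w$ and all $2\le m\le\min(n,w)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For~(a), apply Theorem~\ref{thm:reduction} to the algorithm of Lemma~\ref{lem:wake}(b).
The bound on queues follows from that on latency, as noted in Section~\ref{sec:prelim}.
The last claim holds because $\lambda\log^3\lambda=\cO(n/m)$ for $m\le n$.

For~(b), the upper bound follows from Theorem~\ref{thm:reduction} and Lemma~\ref{lem:wake}(a), and the lower bound from Theorem~\ref{thm:lower}.

For~(c), apply Theorem~\ref{thm:reduction} to the wake-up algorithm that Theorem~\ref{thm:lower} derives from~$\cB$.
\end{proof}

The algorithm causes collisions deliberately.
This cannot be avoided, since algorithms that never cause a collision have latency $\Omega(nw)$ for sufficiently large $n$ and~$w$~\cite{ACR17}.

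\section{Conclusion}
\label{sec:conclusion}

Against window adversaries with individual rates, latency $\cO(n+w)$ at aggregate rate~$1$ requires neither collision detection nor control bits.
In this model, and for $m\ge2$, the achievable latency is determined up to a constant factor by the window and by the time of wake-up with a global clock.
We have not determined the latter for unknown~$m$, where our bounds differ by a factor $\cO(\log^3\lambda)$.
By Theorems~\ref{thm:lower} and~\ref{thm:reduction}, upper and lower bounds for wake-up carry over to broadcasting.

With collision detection or control bits, the bound $\cO(w+m\lambda)$ is optimal when $m\lambda=\cO(w)$, because a burst of $w$ packets takes $w$ rounds.
We do not prove a matching lower bound in the remaining range.

Theorem~\ref{thm:bucket} rules out stable non-adaptive algorithms for leaky-bucket adversaries with arbitrary real individual rates that sum to~$1$, on three or more nodes.
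It would be interesting to find the best latency that adaptive algorithms can achieve against these adversaries.

\end{document}
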